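# Fuzzy Conjunctive Queries over Infinitely Valued OWL 2 QL Ontologies: Undecidability and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy conjunctive queries (CQs) over a finite chain of truth degrees can be answered by reduction to classical reasoning. We show that over [0,1] no such reduction exists, even for the lightweight profile OWL 2 QL. There are a fixed negation-free TBox and a fixed Boolean CQ whose entailment to a fixed degree is undecidable for every continuous t-norm other than the minimum.

We then give upper bounds for the Łukasiewicz and product t-norms. They concern rational ABox degrees and TBoxes of inclusions and disjointness axioms that hold to degree 1. For a fixed TBox and query, the entailment degree can be approximated within ε in time polynomial in the size of the ABox and in 1/ε. Threshold CQs are coNP-complete in data complexity. Rooted fuzzy CQs are P-complete in data complexity for the Łukasiewicz t-norm on [0,1], but coNP-complete for every finite t-norm other than the minimum.

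## 1 Introduction

Description Logics (DLs) of the *DL-Lite* family [6] were designed for querying large amounts of data through an ontology. They underlie the profile OWL 2 QL of the Web Ontology Language [13]. In this profile, each conjunctive query (CQ) can be rewritten into a first-order query over the data.

When the data is vague, facts carry degrees from [0,1] and conjunction is interpreted by a *t-norm*. Two kinds of queries are then used. A *threshold CQ* prescribes a minimal degree for each atom. A *fuzzy CQ* combines the degrees of its atoms by the t-norm. Borgwardt, Mailis, Peñaloza, and Turhan [4] reduce both kinds to classical queries, for every t-norm and for very expressive DLs, provided that the chain of degrees is finite. Their technique is called *crispification*.

For expressive DLs, some restriction of this kind is needed, since consistency over [0,1] is often undecidable [3]. For OWL 2 QL one would expect to do without it. Its core *DL-Lite*$_R$ has canonical models for every continuous t-norm, and threshold CQs over it can still be rewritten [15].

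OWL 2 QL also allows conjunctions and qualified existential restrictions on the right-hand side of axioms, as in

$$\mathsf{Overloaded}\sqsubseteq\mathsf{Hot}\sqcap\mathsf{Slow},\qquad \mathsf{Overloaded}\sqsubseteq\exists\mathsf{runs}.\mathsf{LargeJob}.$$

Classically, and under the minimum t-norm, such axioms merely abbreviate *DL-Lite*$_R$ axioms. We show that under any other continuous t-norm, a single one suffices for undecidability.

Our results are the following. Those after the first concern the logic QL of Section 2.2, whose TBox axioms hold to degree 1, and assume rational degrees.

- For a fixed OWL 2 QL TBox and a fixed Boolean fuzzy CQ, entailment is undecidable for every continuous t-norm except the minimum (Theorem 5). Only the ABox varies.
- For the Łukasiewicz and product t-norms, the entailment degree has a fully polynomial approximation scheme when the TBox and the query are fixed (Theorem 8).
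- The degrees obtained over finite Łukasiewicz chains converge to the degree over [0,1]. However, it is undecidable whether an answer survives all refinements of the chain (Corollary 9).
- We obtain the data complexities in Table 1. Passing to a finite chain restores decidability, but it makes rooted Łukasiewicz queries harder, unless P = NP.

**Table 1.** Data complexity of query entailment in QL.

| Semantics | Threshold CQs | Rooted fuzzy CQs | Fuzzy CQs |
|---|---|---|---|
| finite chain, ⊗ ≠ min | coNP-complete | coNP-complete | coNP-complete |
| Łukasiewicz on [0,1] | coNP-complete | P-complete | $\Pi^0_1$-complete |
| product on [0,1] | coNP-complete | decidable, P-hard | $\Pi^0_1$-complete |

Section 2 fixes the setting, and Section 3 describes models by linear inequalities. Section 4 proves undecidability, and Section 5 contains the remaining results. Sections 6 and 7 discuss related work and open questions. Two proofs are given in the appendix.

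## 2 Preliminaries

### 2.1 Fuzzy Logics

A *t-norm* ⊗ is an associative, commutative, and monotone operation with unit 1. We consider arbitrary t-norms on finite chains and continuous t-norms on [0,1]. The main examples are the minimum, the product, and the Łukasiewicz t-norm $\max\{x+y-1,0\}$. We write Ł$_n$ for the chain $\{0,\frac1n,\dots,1\}$ with the Łukasiewicz t-norm.

We use the following consequence of the Mostert–Shields theorem (see [9]). For every continuous t-norm ⊗ ≠ min, there are idempotent elements $b_0<b_1$ and a continuous function $\ell\colon[b_0,1]\to[0,\infty]$ that is strictly decreasing on $[b_0,b_1]$, is zero on $[b_1,1]$, and satisfies

$$\ell(x\otimes y)=\min\{\ell(x)+\ell(y),\ \ell(b_0)\}\qquad(x,y\ge b_0).\tag{1}$$

We call $\ell(x)$ the *cost* of $x$, and write $\ell^{-1}$ for the inverse of $\ell$ on $[b_0,b_1]$. Every positive multiple of $\ell$ has the same properties. For the Łukasiewicz and product t-norms we have $[b_0,b_1]=[0,1]$, and $\ell(x)$ is a multiple of $1-x$ and of $-\log x$, respectively.

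### 2.2 The Fuzzy DL QL

A *role* $R$ is a role name $r$ or its inverse $r^-$. A *basic concept* $B$ is a concept name $A$ or has the form $\exists R$. A *TBox* $\mathcal T$ is a finite set of *DL-Lite*$_R$ axioms

$$B\sqsubseteq A,\quad B\sqsubseteq\exists R,\quad R\sqsubseteq R',\quad \mathrm{dis}(B,B'),\quad \mathrm{dis}(R,R')$$

and *splitting axioms*

$$B\sqsubseteq A\sqcap A',\qquad B\sqsubseteq\exists R.A.$$

All of these are OWL 2 QL axioms. Nested right-hand sides can be brought into this form by the normalization in [4]. We omit datatypes and reflexivity and irreflexivity axioms. An *ABox* $\mathcal A$ is a finite non-empty set of assertions $\langle A(a)\ge d\rangle$ and $\langle r(a,b)\ge d\rangle$ with $d>0$. Its least degree is denoted by $d_{\min}$. An *ontology* is a pair $\mathcal O=(\mathcal A,\mathcal T)$.

An *interpretation* $\mathcal I$ maps individual names to elements of a domain, concept names to fuzzy sets, and role names to fuzzy binary relations. We set $(r^-)^{\mathcal I}(x,y)=r^{\mathcal I}(y,x)$ and

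$$(A\sqcap A')^{\mathcal I}(x)=A^{\mathcal I}(x)\otimes A'^{\mathcal I}(x),\qquad (\exists R)^{\mathcal I}(x)=\sup_y R^{\mathcal I}(x,y),$$

$$(\exists R.A)^{\mathcal I}(x)=\sup_y R^{\mathcal I}(x,y)\otimes A^{\mathcal I}(y).$$

An inclusion $X\sqsubseteq Y$ is satisfied if $X^{\mathcal I}\le Y^{\mathcal I}$ everywhere, and $\mathrm{dis}(X,Y)$ is satisfied if $\min\{X^{\mathcal I},Y^{\mathcal I}\}=0$ everywhere. Assertions are read as lower bounds. A *model* satisfies all axioms and assertions. As is customary, we require models to be *witnessed* [8], which means that the two suprema are attained. For fuzzy CQs this makes no difference (Remark 3).

### 2.3 Conjunctive Queries

A (Boolean) *fuzzy CQ* $q$ is a finite set of atoms $A(t)$ and $r(t,t')$, whose terms are variables or individual names from the ABox. We write $|q|$ for the number of atoms. Following [15], let

$$q^{\mathcal I}=\sup_\pi\bigotimes_{\alpha\in q}(\pi\alpha)^{\mathcal I},\qquad \deg(\mathcal O,q)=\inf\{q^{\mathcal I}\mid\mathcal I\text{ is a model of }\mathcal O\},$$

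where $\pi$ ranges over the assignments of domain elements to terms with $\pi(a)=a^{\mathcal I}$ for all individual names. We write $\mathcal O\models q\ge d$ if $\deg(\mathcal O,q)\ge d$. On finite chains, this is the entailment relation of [4].

A *threshold CQ* attaches a degree $d_\alpha>0$ to each atom $\alpha$. It is entailed if every model has an assignment $\pi$ with $(\pi\alpha)^{\mathcal I}\ge d_\alpha$ for all $\alpha$.

The *components* of a query are its maximal parts that are connected through shared terms. A query is *rooted* if each component contains an individual name. For example, checking a candidate answer to a connected non-Boolean query yields a rooted query.

In *data complexity*, the chain, the TBox, and the query are fixed. In all upper bounds over [0,1], degrees are rational and written in binary.

**Example 1.** Take the Łukasiewicz t-norm and the axiom $\mathsf{Overloaded}\sqsubseteq\mathsf{Hot}\sqcap\mathsf{Slow}$. Two machines are overloaded to degree 0.8 and are linked in both directions to degree 1. The query $\{\mathsf{Hot}(x),\mathsf{linked}(x,y),\mathsf{Slow}(y)\}$ can be mapped to them in two ways. Each has degree 0.6 in some model. In every model, however, the two degrees add up to at least 1.6, and the entailment degree is 0.8.

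## 3 Reduction of Fuzzy Ontologies to Linear Inequalities

Example 1 shows that there is no least model. We can nevertheless fix the shape of the relevant models and let only their degrees vary.

### 3.1 The Chase and Its Valuations

A *fact* has the form $A(x)$ or $r(x,y)$, and $r^-(x,y)$ stands for $r(y,x)$. The fact $A(x)$ *puts $x$ into* $A$, and $R(x,y)$ puts $x$ into $\exists R$.

A *step* $\beta\to\Gamma$ consists of a fact $\beta$, the *premise*, and a list $\Gamma$ of one or two facts, the *conclusions*. An axiom $R\sqsubseteq R'$ yields the steps $R(x,y)\to R'(x,y)$. If $\beta$ puts $x$ into $B$, then an axiom $e$ yields the following step.

| Axiom $e$ | Step |
|---|---|
| $B\sqsubseteq A$ | $\beta\to A(x)$ |
| $B\sqsubseteq A\sqcap A'$ | $\beta\to A(x),\,A'(x)$ |
| $B\sqsubseteq\exists R$ | $\beta\to R(x,xe)$ |
| $B\sqsubseteq\exists R.A$ | $\beta\to R(x,xe),\,A(xe)$ |

The *chase* $\mathcal U$ is the least set that contains the asserted facts and is closed under steps. Its elements are words $ae_1\dots e_k$, where $a$ is an individual name and $k$ is the *depth*. They form a finitely branching forest. A *match* of a query is an assignment that fixes the individual names and sends every atom to a fact of $\mathcal U$.

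The *level* of a fact is the least depth of its elements. By inspection,

$$\text{no conclusion of a step has a smaller level than its premise.}\tag{2}$$

For fixed $\mathcal T$, the facts up to any fixed level can therefore be computed in polynomial time.

A *valuation* $v$ assigns a degree to each fact of $\mathcal U$ such that $v(\gamma)\ge d$ for every assertion $\langle\gamma\ge d\rangle$, and $v(\beta)\le\bigotimes_{\gamma\in\Gamma}v(\gamma)$ for every step $\beta\to\Gamma$. By induction on the construction of $\mathcal U$, all values of $v$ are at least $d_{\min}$.

**Lemma 2.** *An ontology $\mathcal O$ is consistent iff $\mathcal U$ classically satisfies the disjointness axioms. In that case,*

$$\deg(\mathcal O,q)=\inf_v\,\sup_\pi\,\bigotimes_{\alpha\in q}v(\pi\alpha),$$

*where $v$ ranges over valuations, $\pi$ ranges over matches, and $\sup\emptyset=0$. Moreover, a threshold CQ is then entailed iff every valuation has a match that meets all thresholds.*

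*Proof.* Let $\mathcal I$ be a model. Put $h(a)=a^{\mathcal I}$, and let $h(xe)$ be a witness at $h(x)$ for the right-hand side of $e$. If $\beta$ puts $x$ into $B$, then $(h\beta)^{\mathcal I}\le B^{\mathcal I}(h(x))$. Hence $v(\gamma)=(h\gamma)^{\mathcal I}$ is a valuation. Since its values are positive, $\mathcal U$ satisfies the disjointness axioms. Each match $\pi$ gives an assignment $h\circ\pi$ in $\mathcal I$ with the same degrees.

Conversely, suppose that $\mathcal U$ satisfies the disjointness axioms, and let $v$ be any valuation, for instance the constant 1. Give degree 0 to all facts outside $\mathcal U$. The resulting interpretation satisfies $\mathcal O$, and it is witnessed because it is finitely branching. Every assignment that is not a match sends some atom to degree 0. ∎

Consistency and the existence of a match are thus classical OWL 2 QL problems, which have polynomial data complexity [6]. From now on we assume that $\mathcal O$ is consistent and that the query has a match.

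**Remark 3.** Let $\mathcal I$ satisfy $\mathcal O$ without being witnessed. Choosing witnesses up to an error of $1/k$ in the above proof gives functions $v_k\colon\mathcal U\to[0,1]$. As $\mathcal U$ is countable, a subsequence converges pointwise. By continuity of ⊗, the limit is a valuation in which every match has degree at most $q^{\mathcal I}$. Hence admitting such interpretations does not change $\deg(\mathcal O,q)$.

### 3.2 Cost Functions

Let ⊗ ≠ min be continuous, and let all ABox degrees lie in $(b_0,b_1]$. A *cost function* is a map $c\colon\mathcal U\to[0,\infty)$ with

$$c(\gamma)\le\ell(d)\ \text{ for all }\langle\gamma\ge d\rangle\in\mathcal A,\qquad \sum_{\gamma\in\Gamma}c(\gamma)\le c(\beta)\ \text{ for all steps }\beta\to\Gamma.\tag{3}$$

All its values are at most $\ell(d_{\min})$. For a match $\pi$, let $c(\pi)=\sum_{\alpha\in q}c(\pi\alpha)$, and define

$$\mathrm{val}(\mathcal O,q)=\sup_c\,\inf_\pi\,c(\pi).$$

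**Lemma 4.** *Under these assumptions, the cost functions are exactly the maps $\ell\circ v$ for valuations $v$, and*

$$\ell(\deg(\mathcal O,q))=\min\{\mathrm{val}(\mathcal O,q),\ \ell(b_0)\}.$$

*In particular, for $d\in(b_0,b_1]$ we have $\mathcal O\models q\ge d$ iff $\mathrm{val}(\mathcal O,q)\le\ell(d)$.*

*Proof.* Every premise has cost at most $\ell(d_{\min})<\ell(b_0)$, so the truncation in (1) does not affect the conditions for steps. Thus $\ell\circ v$ is a cost function for every valuation $v$, and $\ell^{-1}\circ c$ is a valuation for every cost function $c$. Now apply the continuous non-increasing function $\ell$ to the formula of Lemma 2 and use (1). ∎

## 4 Undecidability of Fuzzy Conjunctive Query Answering

**Theorem 5.** *There are a TBox $\mathcal T$ and a tree-shaped Boolean fuzzy CQ $q$ with the following property. For every continuous t-norm other than the minimum, there are degrees $\delta$ and $d$ for which it is $\Pi^0_1$-hard to decide whether $(\mathcal A,\mathcal T)\models q\ge d$, given an ABox $\mathcal A$ all of whose degrees are $\delta$.*

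*The TBox has no disjointness axioms and exactly one splitting axiom, which can be chosen to be of either kind. For the Łukasiewicz and product t-norms, $\delta$ and $d$ are rational.*

A splitting axiom lets a model choose how to divide a cost between two facts. This provides a real variable together with its negative. In a countermodel every match must be expensive, which imposes linear inequalities on these variables. We first show that such systems of inequalities are undecidable.

### 4.1 Linear Inequalities on a Tree

We use the following form of Post's correspondence problem. There are fixed alphabets $\Sigma_0\subseteq\Sigma$ and fixed morphisms $\mu,\nu\colon\Sigma^*\to\{1,2\}^*$ for which it is $\Sigma^0_1$-hard to decide whether a given $p\in\Sigma^*$ is *extendable*. Here $p$ is extendable if $\mu(pw)=\nu(pw)$ for some $w\in\Sigma_0^*$.

To see this, apply the textbook reduction to the modified correspondence problem [18, Section 5.2] to a fixed universal machine. Only the first pair depends on the input, and an accepting run yields a solution that uses this pair only once. Encode all symbols by words of equal length over $\{1,2\}$, and let $\Sigma_0$ index the other pairs. Add four letters for the pairs $(1,\varepsilon)$, $(2,\varepsilon)$, $(\varepsilon,1)$, $(\varepsilon,2)$, and let $p$ spell the first pair with them.

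The next encoding is familiar from probabilistic automata [1,16]. For $u\in\Sigma^*$, let $X$ and $Y$ be the numbers with ternary representations $\mu(u)$ and $\nu(u)$, and put

$$\lambda(u)=(1,X,Y,X^2,XY,Y^2),\qquad \eta=(1,0,0,-1,2,-1)^{\mathsf T}.$$

Appending a letter $\sigma$ changes $X$ and $Y$ by affine maps with non-negative integer coefficients. Hence $\lambda(u\sigma)=\lambda(u)M_\sigma$ for a non-negative integer matrix $M_\sigma$. The number $\lambda(u)\eta=1-(X-Y)^2$ equals 1 if $\mu(u)=\nu(u)$, and is at most 0 otherwise. Let $K-1$ be the largest row sum of $\sum_{\sigma\in\Sigma}M_\sigma$.

Given $p$, the *nodes* are the prefixes of $p$ and the words in $p\Sigma_0^*$. Each node $u$ has seven real *registers*, namely $y(u)$ and the entries of a column vector $z(u)\in\mathbb R^6$. The system $\mathcal S_p$ consists of the following strict inequalities, read componentwise:

- **(I1)** $z_1(\varepsilon)>0$;
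- **(I2)** $Kz(u)<M_\sigma z(u\sigma)$ whenever $u\sigma$ is a prefix of $p$;
- **(I3)** $y(u)>0$ and $Kz(u)<y(u)\eta+\sum_{\sigma\in\Sigma_0}M_\sigma z(u\sigma)$ for all $u\in p\Sigma_0^*$.

Intuitively, $y$ puts weights on candidate solutions, and $z$ carries their weighted values back to the root.

**Lemma 6.** *If $p$ is extendable, then $\mathcal S_p$ has a bounded integer solution. Otherwise, it has no bounded real solution.*

*Proof.* Let $s\in p\Sigma_0^*$ satisfy $\mu(s)=\nu(s)$. For each factorization $s=u\sigma_1\dots\sigma_j$ with $j\ge0$, put $z^\circ(u)=K^{|u|}M_{\sigma_1}\cdots M_{\sigma_j}\eta$. Put $y^\circ(s)=K^{|s|+1}$, and let all other values of $y^\circ$ and $z^\circ$ be 0. Then the two sides of each vector inequality in (I2) and (I3) are equal, and $z^\circ_1(\varepsilon)=\lambda(s)\eta=1$.

Now let $y=3y^\circ+1$ and $z=3z^\circ-2\cdot\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $z_1(\varepsilon)=1$ and $y\ge1$. In each row of (I2) and (I3), the right-hand side exceeds the left-hand side by at least $2K-2(K-1)-1=1$, because the entries of $\eta$ are at least $-1$. This is a bounded integer solution.

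Suppose next that $p$ is not extendable and that $(y,z)$ is a bounded solution. Then $y(u)\lambda(u)\eta\le0$ for all $u\in p\Sigma_0^*$. Multiplying (I2) or (I3) by the non-negative vector $\lambda(u)$ gives, for every node $u$,

$$K\lambda(u)z(u)\le\sum_{u\sigma\text{ a node}}\lambda(u\sigma)z(u\sigma).$$

Let $Z_k=K^{-k}\sum_u\lambda(u)z(u)$, where $u$ ranges over the nodes of length $k$. Then $0<z_1(\varepsilon)=Z_0\le Z_1\le\cdots$. On the other hand, the entries of all $\lambda(u)$ with $|u|=k$ add up to at most $(K-1)^k$. Since $z$ is bounded, $Z_k$ tends to 0, a contradiction. ∎

### 4.2 The Ontology and the Query

Every inequality of $\mathcal S_p$ reads $\varphi_j(u)>0$ for one of finitely many integer linear forms $\varphi_1,\dots,\varphi_J$. These forms do not depend on $p$, and their variables are registers of $u$ and of its children. A *literal* is such a variable with a sign. We write each $4\varphi_j$ as a sum of literals, and pad these sums with pairs $+y,-y$ until all have the same number $k$ of literals.

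Let $B\rightsquigarrow(R,A)$ abbreviate the *DL-Lite*$_R$ axioms $B\sqsubseteq\exists f$, $f\sqsubseteq R$, and $\exists f^-\sqsubseteq A$, with a fresh role name $f$. They create an $R$-successor in $A$ without dividing any cost. The TBox $\mathcal T$ has five parts.

1. *The tree:* $\mathsf{Free}\sqsubseteq\mathsf{Node}$; $\mathsf{Free}\rightsquigarrow(r_\sigma,\mathsf{Free})$ for $\sigma\in\Sigma_0$; and $\mathsf{Free}\sqsubseteq C_j$ for each form $\varphi_j$ from (I3).
2. *Registers:* $\mathsf{Node}\rightsquigarrow(t_\rho,\mathsf{Reg})$ for $\rho\in\{y,z_1,\dots,z_6\}$.
3. *The splitting axiom:* $\mathsf{Reg}\sqsubseteq\mathsf{Pos}\sqcap\mathsf{Neg}$.
4. *Hubs:* $C_j\rightsquigarrow(s_j^-,H_j)$ for all $j$, and $H_j\rightsquigarrow(s_i,\mathsf{Dum})$ for all $i\ne j$.
5. *Dummies:* $\mathsf{Dum}\sqsubseteq\mathsf{Pos}$; $\mathsf{Dum}\sqsubseteq\mathsf{Neg}$; and $\mathsf{Dum}\rightsquigarrow(R,\mathsf{Dum})$ for each $R$ among the roles $r_\sigma$ ($\sigma\in\Sigma$) and $t_\rho$.

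The query $q$ contains the atoms $s_j(x_0,x_j)$ for $1\le j\le J$. For each occurrence of a literal in the sum for $4\varphi_j$, it also contains a path from $x_j$ with fresh variables. For a register $\rho$ of the node itself, the path is $t_\rho(x_j,x)$. For a register $\rho$ of the $\sigma$-child, it is $r_\sigma(x_j,x'),\,t_\rho(x',x)$. The path ends with $\mathsf{Pos}(x)$ or $\mathsf{Neg}(x)$, according to the sign of the literal.

The individuals of the ABox $\mathcal A_p$ are the prefixes of $p$. It asserts the following facts, all to degree $\delta$:

- $\mathsf{Node}(u)$ for every prefix $u$, and $\mathsf{Free}(p)$;
- $r_\sigma(u,u\sigma)$ for every prefix $u\sigma$;
- $C_j(u)$ for every inequality $\varphi_j(u)>0$ in (I1) and (I2).

*Proof of Theorem 5.* Scale $\ell$ so that $\ell(b_0)>2|q|$. Put $\theta=2|q|-k$, $\delta=\ell^{-1}(2)$, and $d=\ell^{-1}(\theta)$. For the Łukasiewicz t-norm we take $\ell(x)=(2|q|+1)(1-x)$, and for the product $\ell(x)=-\log_2x$. In both cases $\delta$ and $d$ are rational. We show that $(\mathcal A_p,\mathcal T)\models q\ge d$ iff $p$ is not extendable.

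*The matches.* The $\mathsf{Node}$-elements of the chase form the tree of nodes, and each has one $\mathsf{Reg}$-element per register. For each inequality $\varphi_j(u)>0$ of $\mathcal S_p$ there is one hub. Its only $s_j$-successor is $u$, and for $i\neq j$ its only $s_i$-successor is a dummy.

Only hubs have $s_j$-successors, so every match sends $x_0$ to a hub. All successors required by the paths of $q$ then exist and are unique. Hence the matches correspond bijectively to the inequalities of $\mathcal S_p$. The match $\pi_{u,j}$ for $\varphi_j(u)>0$ sends exactly $k$ atoms to $\mathsf{Pos}$- or $\mathsf{Neg}$-facts of $\mathsf{Reg}$-elements, one for each literal of $4\varphi_j(u)$.

*Suppose that $p$ is not extendable.* Let $c$ be any cost function. All its values are at most 2. Give the register with $\mathsf{Reg}$-element $o$ the value $\xi=c(\mathsf{Pos}(o))-1\in[-1,1]$. The splitting axiom yields $c(\mathsf{Neg}(o))\le1-\xi$. Therefore

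$$c(\pi_{u,j})\le2(|q|-k)+k+4\varphi_j(u)=\theta+4\varphi_j(u).\tag{4}$$

By Lemma 6, the register values violate some inequality of $\mathcal S_p$, and its match costs at most $\theta$. Thus $\mathrm{val}\le\theta$, and the query is entailed by Lemma 4.

*Suppose that $p$ is extendable.* Take an integer solution whose absolute values are bounded by $L$, and divide it by $L$. For a $\mathsf{Reg}$-element $o$ whose register now has value $\xi$, let $c(\mathsf{Pos}(o))=1+\xi$ and $c(\mathsf{Neg}(o))=1-\xi$. Give all other facts cost 2. This is a cost function, because $\mathsf{Pos}$- and $\mathsf{Neg}$-facts are not premises of any step. It satisfies (4) with equality. Hence $\mathrm{val}\ge\theta+4/L$, and the query is not entailed.

*The other kind of splitting axiom.* Replace part 3 by

$$\mathsf{Reg}\sqsubseteq\exists t.\mathsf{Neg},\qquad\mathsf{Neg}\sqsubseteq\mathsf{Neg}',\qquad\mathsf{Dum}\rightsquigarrow(t,\mathsf{Dum}).$$

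In the query, replace $\mathsf{Pos}(x)$ by $t(x,x'')$, and replace $\mathsf{Neg}(x)$ by $t(x,x''),\mathsf{Neg}(x''),\mathsf{Neg}'(x'')$, with $x''$ fresh. The value of a register is now $\xi=c(t(o,o'))-1$, where $o'$ is the $t$-successor of $o$.

The new atom for a positive literal costs $1+\xi$. The three new atoms for a negative literal cost at most $(1+\xi)+2(1-\xi)=3-\xi$, with equality if both $\mathsf{Neg}(o')$ and $\mathsf{Neg}'(o')$ get cost $1-\xi$. Compared with cost 2 per atom, these literals contribute $-1+\xi$ and $-3-\xi$.

We therefore pad the sums so that the number of positive literals plus three times the number of negative literals is the same number $k$ for all $j$. This is possible because that quantity is initially a multiple of 4, and each padding pair adds 4. Then again $c(\pi_{u,j})\le\theta+4\varphi_j(u)$ for $\theta=2|q|-k$, and equality can be attained for any register values in $[-1,1]$. The rest of the argument is unchanged. ∎

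When $p$ is not extendable, the proof finds in every model an assignment of degree at least $d$. The theorem therefore also holds if entailment requires this degree to be attained, as in the definition of [4].

## 5 Approximation and Complexity Results

Fix $\mathcal T$ and $q$, and let $m=|q|+2$. For an element $x=x'e$ of the chase, we call $e$ the *type* of $x$ and use the following sets of facts.

- $\mathcal U_x$ contains the facts all of whose elements have $x$ as a prefix.
- The *window* $W_x\subseteq\mathcal U_x$ contains those whose elements are at most $m$ levels below $x$.
- The *root window* $W_0\subseteq\mathcal U$ contains the facts whose elements have depth at most $m+1$.

Every fact of $\mathcal U_x$ is derived from the conclusions of a step that creates $x$. Hence, up to renaming the prefix $x$, the sets $\mathcal U_x$ and $W_x$ depend only on the type of $x$. Each $W_x$ has constant size, and $W_0$ has polynomial size. A step, or a match of a component of $q$, involves a connected set of at most $m$ elements, and so lies inside some window.

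Suppose that facts are to be labelled by elements of a finite set $G$. We are given a polynomial-time test for labellings of $W_0$ and, for each type, one for the windows of that type. A labelling of $\mathcal U$ is *admissible* if all windows pass their tests. A labelling of $\mathcal U_x$ is admissible if the windows of $x$ and of its descendants do. For $x$ of type $e$, let $S_e$ be the set of restrictions to $W_x$ of admissible labellings of $\mathcal U_x$. The next lemma is proved in Appendix A.

**Lemma 7.** *For fixed $\mathcal T$ and $q$, the sets $S_e$ can be computed in time polynomial in $|G|$ and the size of the input. The chase has an admissible labelling iff some labelling of $W_0$ passes its test and restricts to a member of $S_e$ on $W_{ae}$, for every element $ae$ of depth 1.*

### 5.1 Approximating the Entailment Degree

Rounding costs to integers leaves a discrete search problem on $W_0$. Since the conditions (3) are linear, we can avoid this search by passing to the convex hulls of the sets $S_e$.

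**Theorem 8.** *Consider the Łukasiewicz or the product t-norm, and fix a QL TBox $\mathcal T$ and a fuzzy CQ $q$. Given an ABox $\mathcal A$ and $n\ge2$, one can compute a rational number $d^*$ with*

$$d^*-\tfrac{|q|}{n}\ \le\ \deg((\mathcal A,\mathcal T),q)\ \le\ d^*$$

*in time polynomial in $n$ and the size of $\mathcal A$. For both t-norms, fuzzy CQ entailment in QL is $\Pi^0_1$-complete in data complexity.*

*Proof.* Take $\ell(x)=n(1-x)$ or $\ell(x)=\log_{1-1/n}x$, respectively, and let $L=\lfloor\ell(d_{\min})\rfloor$. Then $L\le n$ or $L\le n\ln(1/d_{\min})$. For each ABox degree $d$, the number $\lfloor\ell(d)\rfloor$ can be computed in polynomial time. In the product case, one compares $d$ with the powers of $1-1/n$.

Let $q_1,\dots,q_s$ be the components of $q$. For each tuple $\vec\theta\in\{0,\dots,|q|L\}^s$, consider the following linear conditions on a map $c$:

- the inequalities (3), with $\lfloor\ell(d)\rfloor$ in place of $\ell(d)$;
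- $c(\pi)\ge\theta_i$ for every $i$ and every match $\pi$ of $q_i$.

Use the labels $G=\{0,\dots,L\}$, let each window test the conditions that lie inside it, and compute the sets $S_e$.

The linear program $P(\vec\theta)$ has a real variable $c(\gamma)\ge0$ for each $\gamma\in W_0$. It requires the conditions inside $W_0$. For each element $ae$ of depth 1, it also requires that the restriction of $c$ to $W_{ae}$ is a convex combination of members of $S_e$. With one further variable for each coefficient, the program has polynomial size. There are polynomially many tuples $\vec\theta$, and $P(\vec0)$ is feasible. Hence we can compute in polynomial time the largest sum $\Theta=\sum_i\theta_i$ for which $P(\vec\theta)$ is feasible. We claim that

$$\mathrm{val}-|q|\le\Theta\le\mathrm{val}.$$

For the second inequality, take a solution of $P(\vec\theta)$. For each $ae$, extend the members of $S_e$ to admissible labellings of $\mathcal U_{ae}$, and combine these with the coefficients of the solution. The sets $\mathcal U_{ae}$ are pairwise disjoint, cover $\mathcal U\setminus W_0$, and satisfy $\mathcal U_{ae}\cap W_0=W_{ae}$. We thus obtain a map $c$ on $\mathcal U$. Every condition lies inside $W_0$ or inside some $\mathcal U_{ae}$, and is preserved by convex combinations. So $c$ is a cost function under which every match of $q$ costs at least $\sum_i\theta_i$.

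For the first inequality, let $c$ be a cost function. Since $\lfloor x\rfloor+\lfloor x'\rfloor\le\lfloor x+x'\rfloor$, the map $\lfloor c\rfloor$ is a cost function with values in $G$. Let $\theta_i$ be the least cost of a match of $q_i$ under $\lfloor c\rfloor$. Then $P(\vec\theta)$ is feasible. Components are matched independently, and rounding loses at most 1 per atom. Hence $\sum_i\theta_i\ge\inf_\pi c(\pi)-|q|$, which proves the claim.

By Lemma 4, we can return $d^*=\max\{0,1-\Theta/n\}$ or $d^*=(1-1/n)^\Theta$, respectively. In the product case we even have $\deg\ge d^*(1-|q|/n)$.

Finally, $\deg<d$ holds iff $d^*<d$ for some $n$. So entailment is in $\Pi^0_1$, and it is $\Pi^0_1$-hard by Theorem 5. ∎

The rounding argument also describes what crispification computes on finer and finer chains. Let $\deg_n$ denote the entailment degree over Ł$_n$.

**Corollary 9.** *Under the Łukasiewicz t-norm, if all degrees of a QL ontology $\mathcal O$ lie in Ł$_n$, then*

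$$\deg(\mathcal O,q)\le\deg_n(\mathcal O,q)\le\deg(\mathcal O,q)+\tfrac{|q|}{n}.$$

*For $\mathcal T$, $q$, $\delta$, and $d$ from Theorem 5, it is undecidable whether $(\mathcal A,\mathcal T)\models q\ge d$ holds over all chains Ł$_n$ that contain $\delta$ and $d$.*

*Proof.* For $\ell(x)=n(1-x)$, the valuations over Ł$_n$ correspond to the integer cost functions. Passing from $c$ to $\lfloor c\rfloor$ lowers the cost of a match by at most $|q|$, which gives the inequalities. Consequently, entailment over all the stated chains coincides with entailment over [0,1]. ∎

### 5.2 Rooted Fuzzy CQs

The remaining lower bounds all use the TBox $\mathcal T_0=\{\mathsf{Reg}\sqsubseteq\mathsf{Pos}\sqcap\mathsf{Neg}\}$ and the rooted query

$$q_0=\{r(a,x),\ r_1(x,x_1),\dots,r_4(x,x_4),\ \mathsf{Pos}(x_1),\mathsf{Pos}(x_2),\mathsf{Neg}(x_3),\mathsf{Neg}(x_4)\}.$$

To *list* a tuple $(a_1,\dots,a_4)$ means to assert $r(a,b)$ and all $r_i(b,a_i)$ to degree 1, for a fresh individual $b$.

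**Theorem 10.** *Entailment of rooted fuzzy CQs in QL is P-complete in data complexity for the Łukasiewicz t-norm on [0,1]. For the product t-norm it is decidable and P-hard.*

*Proof.* Matches of a rooted query use only facts of level at most $|q|$. By (2), a cost function remains one if all facts of larger level get cost 0. Hence $\mathrm{val}$ is the optimum of a linear program of polynomial size. For the Łukasiewicz t-norm, its coefficients are rational. For the product, the same conditions written in terms of degrees are finitely many polynomial inequalities with rational coefficients. Entailment then reduces to the first-order theory of the reals.

For hardness, we reduce from the monotone circuit value problem [7] in the following form. We are given gates $1,\dots,n$, a set of source gates, and rules $i\leftarrow j,k$ with $j,k<i$. The question is whether gate $n$ is derivable from the sources. Consider the inequalities

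$$\xi_j+\xi_k-\xi_i>0\ \text{ for each rule},\qquad-\xi_i>0\ \text{ for each source},\qquad\xi_n>0.$$

They force $\xi_i<0$ for all derivable gates, so they are unsolvable if $n$ is derivable. Otherwise, they are solved by $\xi_i=-3^{i-3n}$ for derivable $i$ and $\xi_i=3^{-i}$ for all other $i$.

Take $\ell(x)=5(1-x)$ or $\ell(x)=-\log_2x$. Assert $\mathsf{Reg}(i)$ with cost 2 for each gate. Assert $\mathsf{Pos}(o)$ and $\mathsf{Neg}(o)$ with cost 1 for an individual $o$, which stands for the number 0. List $(j,k,i,o)$ for each rule, $(o,o,i,o)$ for each source, and $(n,o,o,o)$.

Put $\xi_i=c(\mathsf{Pos}(i))-1$. As in (4), each match of $q_0$ costs at most 4 plus the left-hand side of its inequality, and equality can be attained for all values $\xi_i\in[-1,1]$. Hence $\mathrm{val}\le4$ iff $n$ is derivable. ∎

### 5.3 Finite Chains and Threshold CQs

**Theorem 11.** *The following problems for QL are coNP-complete in data complexity, and coNP-hard already for rooted queries:*

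1. *entailment of fuzzy CQs and of threshold CQs, for every finite t-norm other than the minimum;*
2. *entailment of threshold CQs for the Łukasiewicz and product t-norms on [0,1].*

*Proof.* For hardness, choose degrees $0<\delta<\tau$ such that $x\otimes x'\ge\delta$ implies $\max\{x,x'\}\ge\tau$. On a finite chain, let $\delta$ be the largest non-idempotent element and $\tau$ its upper neighbour. Take $(\delta,\tau)=(\frac12,\frac34)$ for the Łukasiewicz t-norm and $(\frac14,\frac12)$ for the product.

Satisfiability of sets of clauses $\neg a_1\lor\neg a_2\lor a_3\lor a_4$, where each $a_i$ is a variable or a truth constant, is NP-complete [17]. Given such a set, list $(a_1,\dots,a_4)$ for each clause. Assert $\mathsf{Reg}$ of each variable to degree $\delta$, and assert $\mathsf{Pos}(\mathit{true})$ and $\mathsf{Neg}(\mathit{false})$ to degree 1. Give every atom of $q_0$ the threshold $\tau$.

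In every valuation, each variable has $\mathsf{Pos}\ge\tau$ or $\mathsf{Neg}\ge\tau$. Call it true in the first case and false otherwise. If the clauses are unsatisfiable, some clause is falsified, and it gives a match that meets all thresholds. If they have a satisfying assignment, give $(\mathsf{Pos},\mathsf{Neg})$ the degrees $(1,\delta)$ at true variables and $(\delta,1)$ at false ones. Then no match meets all thresholds. On a finite chain, $\tau$ is idempotent, so the threshold CQ is equivalent to the fuzzy CQ $q_0\ge\tau$.

For the upper bound in the first item, we apply Lemma 7 with the degrees as labels and with tests that check the conditions for a valuation. To refute a threshold CQ, guess a component and also test that none of its matches meets all thresholds. To refute $q\ge d$, guess degrees $d_i$ for the components with $\bigotimes_id_i<d$, and test that each match of the $i$-th component has degree at most $d_i$. It remains to guess a labelling of $W_0$.

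The upper bound in the second item is proved in Appendix B. ∎

## 6 Related Work

Query answering in fuzzy *DL-Lite* was first studied under minimum-based semantics [12,14,19]. Pasi and Peñaloza [15] treat *DL-Lite*$_R$ with graded axioms under continuous t-norms. They construct canonical models, show that threshold queries over consistent ontologies are in AC⁰ in data complexity, and handle special cases of fuzzy CQs for non-idempotent t-norms. Their language has no splitting axioms. The same two constructs are excluded in the study of semiring provenance in [5], and the fuzzy existential rules of [11] have a single atom in the head. For the t-norm semantics, Theorem 5 shows that such restrictions matter for decidability.

Earlier undecidability results for fuzzy DLs concern consistency or subsumption in logics with more expressive TBoxes. Many also start from Post's problem [3]. The closest is the result of Borgwardt, Cerami, and Peñaloza [2] that subsumption in Łukasiewicz $\mathcal{EL}$ is undecidable. That logic has conjunctions and qualified existential restrictions on both sides of axioms. In our setting, consistency is a classical tractable problem, and the TBox is fixed. To our knowledge, Theorem 5 is the first undecidability result for CQs without negation over a fuzzy DL of the *DL-Lite* family.

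The idea of simulating a disjunction by a non-idempotent conjunction comes from [2], and Theorem 11 combines it with Schaerf's reduction [17]. It is observed in [4] that crispification introduces disjunctions into Horn ontologies. Theorem 11 shows that the resulting loss of tractability is inherent, already for QL.

We also borrow three techniques. The matrices in Section 4.1, and the idea of fixing them while varying the start, come from work on probabilistic automata [1,16]. Sending unused parts of a query to dummy elements is a standard way of simulating a union by a single CQ. Lemma 7 is an instance of the usual emptiness test for looping tree automata. Linear programming has been used before for Łukasiewicz rules, for example in [10].

## 7 Conclusions and Future Work

We have shown that fuzzy CQ entailment over OWL 2 QL is undecidable for every continuous t-norm except the minimum, even for a fixed TBox and query. Hence crispification cannot be extended to an exact method for these semantics. For QL under the Łukasiewicz and product t-norms, threshold CQs remain decidable, so the two kinds of queries differ fundamentally over [0,1]. For these two t-norms, the convexity of the set of cost functions also yields a fully polynomial approximation scheme for a fixed TBox and query.

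Our upper bounds do not cover graded TBox axioms, nor negative inclusions read with the Łukasiewicz negation $1-x$. It would be useful to know whether efficient approximation survives these extensions. The exact complexity of rooted queries under the product t-norm, and the combined complexity of approximation, also remain open.

## Appendix

### A Proof of Lemma 7

For each type $e$, start with all labellings of its window that pass the test. There are polynomially many in $|G|$. Repeatedly delete a labelling of $W_x$ if, for some child $xe'$, no remaining labelling of type $e'$ agrees with it on $W_x\cap W_{xe'}$. This process ends after polynomially many rounds.

No member of $S_e$ is ever deleted, because an admissible labelling of $\mathcal U_x$ restricts to an admissible labelling of each $\mathcal U_{xe'}$. Conversely, start from a surviving labelling of $W_x$ and choose agreeing survivors for all descendants, from the top down. The elements whose windows contain a given fact form a path, so all choices agree on that fact. They define an admissible labelling of $\mathcal U_x$. Thus the survivors of type $e$ are exactly the members of $S_e$.

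The second claim holds because the sets $\mathcal U_{ae}$ are pairwise disjoint, cover $\mathcal U\setminus W_0$, and meet $W_0$ in $W_{ae}$. ∎

### B Proof of the Upper Bound in Theorem 11(2)

Let $\theta_\alpha=\ell(d_\alpha)$. By Lemmas 2 and 4, the query is not entailed iff there are a component $q'$ and a cost function $c$ that *refutes* $q'$. This means that every match $\pi$ of $q'$ has an atom $\alpha$ with $c(\pi\alpha)>\theta_\alpha$.

Let $G_0$ be the set of all finite sums of numbers $\theta_\alpha$, with repetitions and including the empty sum, that are at most $\ell(d_{\min})$. Since the query is fixed, $G_0$ has polynomial size. We represent its elements by the corresponding rational degrees, so all comparisons below take polynomial time.

A *sketch* consists of a cost function $g\colon\mathcal U\to G_0$ and a set $F\subseteq\mathcal U$ that satisfy the four conditions below. Intuitively, the facts in $F$ cost slightly more than $g$ indicates. A step is *tight* if $g$ satisfies its inequality with equality. A fact *reaches* another if a possibly empty sequence of tight steps leads from the first to the second.

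1. If $\langle\gamma\ge d\rangle\in\mathcal A$ and $\gamma\in F$, then $g(\gamma)<\ell(d)$.
2. If a tight step has a conclusion in $F$, then its premise is in $F$.
3. If a tight step has two conclusions and both are in $F$, then neither reaches the premise.
4. Every match $\pi$ of $q'$ has an atom $\alpha$ with $g(\pi\alpha)>\theta_\alpha$, or with $g(\pi\alpha)=\theta_\alpha$ and $\pi\alpha\in F$.

We claim that $q'$ can be refuted iff there is a sketch.

Let $c$ refute $q'$. Let $g(\gamma)$ be the largest element of $G_0$ that is at most $c(\gamma)$. Put $f=c-g$ and $F=\{\gamma\mid f(\gamma)>0\}$. Since $G_0$ is closed under sums up to $\ell(d_{\min})$, the map $g$ is a cost function. Conditions 1 and 4 follow directly. Tight steps satisfy $\sum_{\gamma\in\Gamma}f(\gamma)\le f(\beta)$, which gives Condition 2. It also gives Condition 3: both conclusions have a strictly smaller $f$-value than the premise, and $f$ does not increase along tight steps.

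Conversely, let $(g,F)$ be a sketch. Let $N(\gamma)\ge1$ be the number of facts that reach $\gamma$, which is finite by (2). For a small $\epsilon>0$, put

$$c(\gamma)=g(\gamma)+\epsilon\,2^{-N(\gamma)}\ \text{ for }\gamma\in F,\qquad c(\gamma)=g(\gamma)\ \text{ otherwise}.$$

In a tight step $\beta\to\Gamma$, every conclusion $\gamma$ has $N(\gamma)\ge N(\beta)$. If there are two conclusions and both are in $F$, this inequality is strict by Condition 3. Together with Condition 2, this shows that $c$ satisfies the inequality for the step. All other steps have a slack that is bounded away from 0, because $G_0$ is finite. For small $\epsilon$ they remain satisfied, and so do the assertions, by Condition 1. By Condition 4, $c$ refutes $q'$. This proves the claim.

A sketch is a labelling by $G_0\times\{0,1\}$, and Conditions 1, 2, and 4 can be tested in windows. A violation of Condition 3 is given by a cycle of steps. By (2), the facts on such a cycle have the same level. If it is 0, the steps lie in $W_0$. Otherwise, the facts on the cycle have the same topmost element $x$, and the steps lie in $W_x$. Hence Condition 3 is a reachability test in each window. By Lemma 7, the existence of a sketch is in NP. ∎
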